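\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title[The Chv\'atal-Janson problem with several checkpoints]{On the Chv\'atal-Janson Problem with Several Checkpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the Chv\'atal-Janson theorem, the number of $n$ uniform points falling in $[0,m/n]$ is least likely to be at most $m$ when $m$ is the integer nearest to $2n/3$. We ask which $k$ integers $m$ minimize the probability that this happens at all of them. For fixed $k$ and $n\to\infty$, the odds $m/(n-m)$ of the optimal integers are asymptotically in geometric progression, with geometric mean $2$. We find the minimum up to universal factors for all $1\leq k<n$, and up to a factor $1+o(1)$ when $k$ is fixed or $k/\log n\to\infty$. It follows that order $\log^3n$ integers are necessary and sufficient to come within a constant factor of using all of them.
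\end{abstract}

\maketitle

\section{Introduction}

Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$. For $x\in[0,n]$, let $N(x)$ count those not exceeding $x/n$, so that $N(m)$ has the binomial law $B(n,m/n)$. Chv\'atal conjectured that $q_m=P(N(m)\leq m)$ is minimal at the integer nearest to $2n/3$. This was proved by Janson (2021) for large $n$, and by Barabesi, Pratelli and Rigo (2023) and Sun (2021) for all $n\geq2$. In fact, $q_m$ decreases up to that integer and increases afterwards.

Barabesi, Pratelli and Rigo start from the formula $q_m=P(U_{(m+1)}>m/n)$, in which all the binomial events refer to a single sample. Read in this way, the theorem says where one should look, if allowed to look once, in order to catch the sample ahead of its expectation. This suggests looking several times.
\\

\noindent{\bf Problem.} {\it For a set of checkpoints $A\subset\{1,\ldots,n-1\}$, let $E_A$ be the event that $N(m)\leq m$ for each $m\in A$, and let $q(A)=P(E_A)$. Find
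$$Q_{n,k}=\min\{q(A):|A|=k\}$$
and locate the checkpoints which attain it.}
\\

The problem also has a combinatorial meaning. Put $a_i=n+1-\lceil nU_i\rceil$. The $n-1$ inequalities $N(m)\leq m$ are those which make $(a_1,\ldots,a_n)$ a parking function, so we are asking which $k$ of them reject the most lists. The enumeration by Konheim and Weiss (1966) gives
$$Q_{n,n-1}=(n+1)^{n-1}/n^n\sim e/n.\eqno(1)$$

Later work on Chv\'atal's question treats other distributions (e.g. Li, Xu and Hu, 2023) or other events for one binomial variable (Wiklund, 2023, Guo, Hu and Wang, 2025). To our knowledge, the range $1<k<n-1$ has not been considered. Our first result shows what becomes of $2n/3$.

\begin{thm}
Fix $k\geq1$ and let $\varepsilon_n=(\pi/(9n))^{1/(k+1)}$. As $n\to\infty$,
$$Q_{n,k}=2^{-k}\Big(1+\frac{2(k+1)}{\pi}\,\varepsilon_n+o(\varepsilon_n)\Big),$$
and any optimal checkpoints $m_1<\cdots<m_k$ satisfy
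$$\frac{m_i}{n-m_i}\sim2\,\varepsilon_n^{\,k+1-2i},\qquad i=1,\ldots,k.$$
\end{thm}

Thus Chv\'atal's odds of two to one persist as the centre of a geometric progression. For $k=3$, for instance, $m_1\sim\frac23\sqrt{\pi n}$, $m_2\sim\frac23n$ and $n-m_3\sim\frac16\sqrt{\pi n}$.

Our second result lets $k$ vary with $n$. Let $X$ be the centred stationary Ornstein-Uhlenbeck process with covariance $e^{-|t-t'|}$, and define
$$\lambda(s)=\lim_{j\to\infty}P(X_0\geq0,X_s\geq0,\ldots,X_{js}\geq0)^{1/j},\qquad\kappa=\frac{\sqrt2\,|\zeta(1/2)|}{\pi}=0.657\ldots,$$
where $\zeta$ is the Riemann zeta function.

\begin{thm}
Let $1\leq k\leq n-1$ and $\Lambda_{n,k}=\lambda\big(\frac{\log n}{k}\big)^k$.

\noindent$i)$ There are universal constants $c,C>0$ such that $c\,\Lambda_{n,k}\leq Q_{n,k}\leq C\Lambda_{n,k}$.

\noindent$ii)$ If $n\to\infty$ and $k/\log n\to\infty$, then $Q_{n,k}\sim e\,\Lambda_{n,k}$.

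\noindent$iii)$ If $n\to\infty$ and $k/\log^2n\to\infty$, then
$$Q_{n,k}\sim\frac en\exp\Big(\kappa\sqrt{\frac{\log^3n}{k}}\Big).$$
For $k\geq2$, these statements also hold with $q(A^*)$ in place of $Q_{n,k}$. Here $A^*$ consists of the integer parts of the numbers $1=x_1<\cdots<x_k=n-1$ whose odds $x_i/(n-x_i)$ are in geometric progression.
\end{thm}

Since $Q_{n,k}$ is monotone in $k$, it follows that $Q_{n,k}/Q_{n,n-1}$ stays bounded if and only if $\log^3n=O(k)$, and tends to $1$ if and only if $\log^3n=o(k)$. For $a>0$, a random list which satisfies the best $k\sim a\log^3n$ parking inequalities satisfies all of them with probability tending to $e^{-\kappa/\sqrt a}$. We do not identify the exact minimizer for a given $n$. When $k\to\infty$ with $k=O(\log n)$, we obtain only the order of $Q_{n,k}$.

The function $\lambda$ was studied by Majumdar, Bray and Ehrhardt (2001). Ehrhardt, Bray and Majumdar (2002) predicted the order of its correction at $s=0$, and the value of $\kappa$ is the one suggested by the boundary shift of Chernoff (1965) and Siegmund (1979). We include a proof of the expansion we need.

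The main step is a comparison of $q(A)$ with a Gaussian probability, with a {\it relative} error bounded uniformly in $A$. Strong approximation alone does not give this, since $q(A)$ may be of order $1/n$. We combine it with a decoupling inequality, based on the path switching of Karlin and McGregor (1959) and on taking the sum and difference of two copies, as in Lebowitz (1974). The Gaussian problem is then handled by counting critical points with the topological degree, a device used for optimal spline knots by Barrow, Chui, Smith and Ward (1978).

\section{Notations and Preliminaries}

The letters $c,C$ denote positive universal constants which may change from line to line, and $\phi$ is the standard normal density. Put
$$\tau(x)=\frac12\log\frac{x}{n-x},\qquad\sigma(x)^2=\frac{x(n-x)}{n},\qquad L=\log(n-1).$$
Then $\tau$ maps $[1,n-1]$ onto $I=[-L/2,L/2]$, with inverse $x(t)=n/(1+e^{-2t})$. The images of consecutive integers are less than $1$ apart. The {\it depth} of $T\subset I$ is $d(T)=L/2-\sup_{t\in T}|t|$. A point $t$ of depth $d$ satisfies
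$$e^{2d}/4\leq\sigma(x(t))^2\leq\min(x(t),n-x(t))\leq2e^{2d}.\eqno(2)$$
For $T\subset I$, and for bounded $T\subset\mathbb R$ respectively, let
$$p(T)=q(\{\lfloor x(t)\rfloor:t\in T\}),\qquad g(T)=P(X_t\geq0\text{ for each }t\in T).$$
Hence $Q_{n,k}$ is the minimum of $p(T)$ over $|T|\leq k$. We write $p(S|T)=p(S\cup T)/p(T)$, and similarly for $g$. It is classical (see Slepian, 1962) that
$$g(\{0,s\})=\frac14+\frac1{2\pi}\arcsin e^{-s},\qquad g([0,s])=\frac1\pi\arcsin e^{-s}.\eqno(3)$$

The FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971) states that increasing functions are positively correlated under a log-supermodular law on a finite distributive lattice. The law of $(N(0),\ldots,N(n))$ has weights proportional to $\prod_m1/(y_m-y_{m-1})!$, which are log-supermodular since $1/j!$ is log-concave. Each $E_A$ is a decreasing sublattice, so FKG also applies conditionally on $E_A$. In particular,
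$$p(S|T')\leq p(S|T)\qquad\text{if }T'\subset T.\eqno(4)$$
We also recall that $q_m>1/2$ (see Janson, 2021, Section 1).

\begin{lem}
If the diameter of $T\subset I$ is at most $d(T)$, then $|p(T)-g(T)|\leq Ce^{-d(T)/3}$. Moreover, $p(T)\geq c$ for every $T\subset I$ of diameter at most $1$.
\end{lem}

\begin{proof}
By Mason and van Zwet (1987, Theorem 1), the sample can be coupled with a Brownian bridge $W$ so that, for $1\leq D\leq n$ and $y\geq0$,
$$P\Big(\sup_{x\in[0,D]}|N(x)-x-\sqrt n\,W(x/n)|>C\log D+y\Big)\leq Ce^{-cy},$$
and the same holds on $[n-D,n]$. We may take $X_t=-\sqrt n\,W(x(t)/n)/\sigma(x(t))$.

Let $d=d(T)$, $a=\inf T$ and $b=\sup T$. Then $x([a,b])$ lies in $[0,D]$ or in $[n-D,n]$, with $D=\min(n,2e^{4d})$. The increments of $N$ over unit intervals have a uniformly bounded exponential moment. Taking $y=e^{d/2}$, and using a union bound for these increments and (2), we get
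$$\sup_{t\in[a,b]}\Big|\frac{\lfloor x(t)\rfloor-N(\lfloor x(t)\rfloor)}{\sigma(x(t))}-X_t\Big|\leq\epsilon:=Ce^{-d/2}$$
outside an event of probability $Ce^{-d}$.

The variable $\xi=\frac12(X_a+X_b+\int_a^bX_t\,dt)$ has variance $1+(b-a)/2$, and $E[\xi X_t]=1$ on $[a,b]$. By the Cameron-Martin formula, the laws of $X$ and $X\pm\epsilon$ on $[a,b]$ are within $\epsilon\sqrt{1+d/2}$ in total variation. This gives the first claim.

The second claim follows from the first if $d(T)$ exceeds a large constant. Otherwise $T$ involves a bounded number of checkpoints by (2), and we use (4) and $q_m>1/2$.
\end{proof}

In particular $p(T)\to g(T)$ as $n\to\infty$, for each fixed bounded $T$. Hence (4) and the next lemma also hold for $g$ and arbitrary bounded sets.

\begin{lem}
Let $T'\subset T\subset I$, $S\subset I$ and $R\geq0$. If $T\setminus T'$ does not meet $]\inf S-R,\sup S+R[$, then
$$p(S|T)\leq\exp(Ce^{-cR})\,p(S|T').$$
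\end{lem}

\begin{proof}
Write $P_A=P(\,\cdot\,|E_A)$. We first show that, if $A,A_1,A_2$ are sets of checkpoints and $\tau(\min A_2)-\tau(\max A_1)=R\geq9$, then
$$P_A(E_{A_1}\cap E_{A_2})-P_A(E_{A_1})P_A(E_{A_2})\leq Ce^{-R/6}.\eqno(5)$$
Choose integers $a<b$ such that $\tau(a)$ and $\tau(b)$ are within $1$ of the two points trisecting $[\tau(\max A_1),\tau(\min A_2)]$. They have depth at least $R/3-1$, and $\tau(b)-\tau(a)\geq R/3-2$.

Let $N',N''$ be independent copies of $N$, and let $\Sigma=N'+N''$. Then $N'(x)-N''(x)=w(\Sigma(x))$, where $w$ is a simple random walk bridge of length $2n$, independent of $\Sigma$. Consider the events
$$\mathcal E=\{|w(\Sigma(m))|\leq2m-\Sigma(m)\text{ for }m\in A\},\qquad\mathcal V=\{w\neq0\text{ on }[\Sigma(a),\Sigma(b)]\}.$$
The first says that both copies satisfy $E_A$. Outside $\mathcal V$, change the sign of $w$ after its first zero in $[\Sigma(a),\Sigma(b)]$. This involution preserves the measure and $\mathcal E$. It fixes the two copies on $[0,a]$ and exchanges them on $[b,n]$. Therefore the left-hand side of (5) is at most $P(\mathcal V|\mathcal E)$.

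The law of $|w|$ gives each nonnegative bridge a weight proportional to $2^{\text{number of zeros}}$. These bridges form a distributive lattice and the weight is a product over sites, so FKG applies. Given $\Sigma$, the event $\mathcal E$ is decreasing in $|w|$. Thus, given $\Sigma$, conditioning on $\mathcal E$ can only lower the mean of an increasing function of $|w|$. We use this fact twice.

First, let $\nu(i,j)$ be the probability that $w\neq0$ on $[i,j]$. Then
$$P(\mathcal V|\mathcal E)\leq E[\nu(\Sigma(a),\Sigma(b))\,|\,\mathcal E].$$
For $0<i\leq j<2n$, put $v_j^2=E[w(j)^2]=j(2n-j)/(2n-1)$ and $r^2=\frac{i(2n-j)}{j(2n-i)}$. Stopping the martingale $w(l)/(2n-l)$ at its first zero from time $i$ on gives
$$E\big[|w(j)|;\,w\neq0\text{ on }[i,j]\big]=\frac{2n-j}{2n-i}\,E|w(i)|\leq rv_j.$$
The atoms of $w(j)$ are at most $C/v_j$. Splitting according to whether $|w(j)|\leq\sqrt r\,v_j$ or not, we obtain
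$$\nu(i,j)\leq C\Big(\frac{i(2n-j)}{j(2n-i)}\Big)^{1/4}.\eqno(6)$$

Second, let $\mu$ be the mean of $N(m)$ under $P_A$. Since $v_j^2\leq\min(j,2n-j)$, the variance of $N(m)$ under $P_A$ is
$$\tfrac12E[w(\Sigma(m))^2\,|\,\mathcal E]\leq\min(\mu,n-\mu).$$
By FKG, $\mu$ lies between $m$ and its value for $A=\{1,\ldots,n-1\}$. In the latter case $(a_1,\ldots,a_n)$ is a uniform parking function. The probability that $a_1=j$ is then nonincreasing in $j$. It equals $2/(n+1)$ for $j=1$ and $n^{n-2}/(n+1)^{n-1}>1/(en)$ for $j=n$ (see Diaconis and Hicks, 2017). Hence, for every $A$,
$$m/e\leq\mu\leq m,\qquad n-m\leq n-\mu\leq2(n-m).$$
Apply Chebyshev's inequality and (2) at $m=a$ and $m=b$. Outside an event of probability $Ce^{-2R/3}$ given $\mathcal E$, both ratios $\Sigma(m)/(2n-\Sigma(m))$ are within a constant factor of $e^{2\tau(m)}$. Now (6) yields (5).

Next, let $\delta(T;S,S')=\log\big(p(S|T\cup S')/p(S|T)\big)$. This is symmetric in $S,S'$, and
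$$\delta(T;S_1\cup S_2,S')=\delta(T;S_1,S')+\delta(T\cup S_1;S_2,S').$$
Suppose that $\inf S'-\sup S\geq R$. If $S$ and $S'$ have diameter at most $1$, then $p(S|T),p(S'|T)\geq c$ by (4) and Lemma 1. Hence $\delta(T;S,S')\leq Ce^{-R/6}$, by (5) for $R\geq10$ and trivially otherwise. For general $S,S'$, cut both sets into unit pieces and use the additivity to get
$$\delta(T;S,S')\leq C\sum_{i,j\geq0}e^{-(R+i+j)/6}\leq Ce^{-R/6}.$$
It remains to apply this bound in turn to the left and right parts of $T\setminus T'$.
\end{proof}

\begin{lem}
For all $S,T\subset I$,
$$|\log p(S|T)-\log g(S|T)|\leq Ce^{-c\,d(S)}.$$
In particular, $c\,g(S)\leq p(S)\leq Cg(S)$.
\end{lem}

\begin{proof}
First assume that $S$ has diameter at most $1$. Both conditional probabilities lie in $[c,1]$, so we may suppose that $d=d(S)$ is large. Let
$$T'=T\cap[\inf S-d/10,\ \sup S+d/10].$$
By (4) and Lemma 2, replacing $T$ with $T'$ changes both logarithms by at most $Ce^{-cd}$. The sets $T'$ and $S\cup T'$ have diameter at most $1+d/5$ and depth at least $9d/10$. On them, $|p-g|\leq Ce^{-3d/10}$ by Lemma 1, while $g\geq ce^{-d/5}$ by (3). The claim follows in this case.

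In general, cut $S$ into unit pieces and add them to $T$ one at a time. A bounded number of pieces have depth in any given unit interval, so the errors sum to at most $Ce^{-c\,d(S)}$.
\end{proof}

We turn to $g$. Let $\mathcal H=L^2([0,\infty[,\phi(x)dx)$, and extend its elements by $0$ to the negative half-line. With $\rho=e^{-s}$, define on $\mathcal H$
$$K_su(y)=E[u(X_s)|X_0=y]=\int_0^\infty M_s(x,y)u(x)\phi(x)\,dx,$$
$$M_s(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big),$$
and let $K_0$ be the identity. For $s>0$, the operator $K_s$ is compact, self-adjoint and positive semidefinite. It is the compression to $\mathcal H$ of the operator which multiplies the $j$-th Hermite polynomial by $\rho^j$. If a finite set $T$ has successive gaps $s_1,\ldots,s_j$, then $g(T)=\langle1,K_{s_j}\cdots K_{s_1}1\rangle$.

\begin{lem}
The number $\lambda(s)$ is the largest eigenvalue of $K_s$, and it is simple. Moreover:

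\noindent$a)$ The ratio $\langle1,K_s^j1\rangle/\lambda(s)^j$ lies in $[1/8,1]$. It tends to $1/\pi$ as $s\to0$ and $js\to\infty$.

\noindent$b)$ As $s\to0$, $\log\lambda(s)=-s+\kappa s^{3/2}+O(s^2)$.

\noindent$c)$ Let $\Omega(y,k)=e^y\lambda(y/k)^k$ for real $y,k>0$. The one-sided partial derivatives of $\log\Omega$ are bounded by $1$ in absolute value, and tend to $0$ as $y/k\to0$.
\end{lem}

\begin{proof}
Let $\lambda\geq\lambda_2$ be the two largest eigenvalues of $K=K_s$, and let $\psi\geq0$ be a unit eigenvector for $\lambda$. Since $K1\geq1/2$ and $Kx\geq\rho x$, we have $\lambda\geq\max(1/2,\rho)$. As $\|x\|^2=1/2$, the Hermite expansion of a unit vector $u\in\mathcal H$ gives
\begin{align*}
\langle u,Ku\rangle&\leq\rho^2+(1-\rho^2)\langle u,1\rangle^2+(\rho-\rho^2)\langle u,x\rangle^2\\
&\leq\rho(1+\rho)/2+(1-\rho^2)\langle u,1\rangle^2.
\end{align*}
Hence $\lambda_2\leq\rho(1+\rho)/2$. Taking $u=\psi$, and treating $\rho\leq1/2$ and $\rho\geq1/2$ separately, we also get $\langle\psi,1\rangle^2\geq1/8$. Furthermore,
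$$0\leq\lambda^{-j}\langle1,K^j1\rangle-\langle\psi,1\rangle^2\leq\big((1+\rho)/2\big)^j.\eqno(7)$$
This proves that $\lambda=\lambda(s)$, together with the first part of $a)$.

Let $h$ be the renewal function of the ladder heights of the standard Gaussian random walk, multiplied by their mean, with $h=0$ on $]-\infty,0[$. For $z\geq0$ it satisfies
$$h(z)=(\phi*h)(z),\qquad h(z)=z+b+O(e^{-cz}),\qquad b=|\zeta(1/2)|/\sqrt{2\pi};$$
see Bertoin and Doney (1994), Stone (1965) and Chang and Peres (1997), respectively. Differentiating the convolution shows that $h'(z)=1+O(e^{-cz})$.

Let $s$ be small, $\eta=\sqrt{1-\rho^2}$ and $f(x)=\eta h(x/\eta)$. Then $Kf(x)=f(\rho x)$. Therefore, uniformly in $x\geq0$,
$$f(x)=x+O(\eta),\qquad Kf(x)-\rho f(x)=\eta(1-\rho)\big(b+O(e^{-cx/\eta})\big).$$
It follows that $\|Kf-\rho f\|^2=O(s^3)$ and
$$\lambda_0:=\frac{\langle f,Kf\rangle}{\|f\|^2}=\rho+\eta(1-\rho)\big(b\sqrt{2/\pi}+O(\eta)\big)=\rho+\kappa s^{3/2}+O(s^2).$$
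Since $(K-\lambda)(K-\lambda_2)$ is positive semidefinite, we have Temple's inequality
$$(\lambda-\lambda_0)(\lambda_0-\lambda_2)\|f\|^2\leq\|Kf-\lambda_0f\|^2=O(s^3).$$
Here $\lambda_0-\lambda_2\geq\rho-\lambda_2\geq cs$, so $\lambda=\lambda_0+O(s^2)$, which is $b)$. The component of $f$ orthogonal to $\psi$ has norm at most $\|Kf-\rho f\|/(\rho-\lambda_2)\to0$. Thus $\psi\to\sqrt2\,x$ in $\mathcal H$ and $\langle\psi,1\rangle^2\to1/\pi$. By (7), this completes $a)$.

Each function $s\mapsto\langle u,K_su\rangle$ is a mixture of the exponentials $e^{-js}$. Hence $\lambda$ is log-convex and nonincreasing. By $b)$, the convex function $\omega(s)=s+\log\lambda(s)$ satisfies $\omega(0+)=\omega'(0+)=0$, and so $0\leq\omega'\leq1$. With $s=y/k$, the partial derivatives of $\log\Omega=k\omega(y/k)$ are $\omega'(s)$ and $\omega(s)-s\omega'(s)$. Now $c)$ follows from
$$0\leq s\omega'(s)-\omega(s)\leq-\log\lambda(s)\leq\min(s,\log2).$$
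\end{proof}

\begin{lem}
Let $s>0$, $R\geq0$ and $0=t_0\leq t_1\leq\cdots\leq t_k=ks$. Put $\Gamma=s\mathbb Z\cap[-R,ks+R]$ and $T=\{t_0,\ldots,t_k\}\cup(\Gamma\setminus[0,ks])$. Then
$$g(T)\geq\exp(-Ce^{-cR})\,g(\Gamma).$$
\end{lem}

\begin{proof}
We may assume $k\geq2$. Let $\mathcal D$ be the simplex of all $(s_1,\ldots,s_k)\in[0,\infty[^k$ with sum $ks$, and let $r$ denote the spectral radius. The first three steps prove that
$$r(K_{s_k}\cdots K_{s_1})\geq\lambda(s)^k\qquad\text{on }\mathcal D.\eqno(8)$$

Extend $(s_i)$ periodically to $i\in\mathbb Z$, and put $\mathcal A_i=K_{s_i}\cdots K_{s_{i-k+1}}$. These operators are compact, have strictly positive kernels and share the same spectral radius $r$. By Jentzsch's theorem (Schaefer, 1974, Section V.6), $r$ is a simple eigenvalue, larger in modulus than all the others. Let $u_i$ and $v_i$ be the corresponding positive unit eigenvectors of $\mathcal A_i$ and of its adjoint. Then $u_i$ is proportional to $K_{s_i}u_{i-1}$, and $v_{i-1}$ to $K_{s_i}v_i$. These functions are smooth on $[0,\infty[$. They are also nondecreasing, because each $K_t$ preserves the nonnegative nondecreasing functions.

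At each point of $\mathcal D$, one factor of $\mathcal A_i$ is compact and norm continuous, while the others are self-adjoint and strongly continuous. So $\mathcal A_i$ is norm continuous, and $u_i$, $v_i$ and $F=\log r$ are continuous on $\mathcal D$. They depend smoothly on the gaps when all gaps are positive.

\smallskip\noindent{\it Step 1: the boundary.} Let $\dot K_t=dK_t/dt$, so that $\|\dot K_t\|\leq1/t$. For positive gaps,
$$\frac{\partial F}{\partial s_i}=\frac{\langle v_i,\dot K_{s_i}u_{i-1}\rangle}{\langle v_i,K_{s_i}u_{i-1}\rangle}.$$
In this step $c',C'>0$ may depend on $k$ and $s$. By compactness, the denominator lies in $[c',1]$ on $\mathcal D$. Likewise $u_i(0)\geq K_{s_i}u_{i-1}(0)\geq c'$ whenever $s_i\geq s$, which happens at least once in each period. Since always $u_i(0)\geq u_{i-1}(0)/2$, all the $u_i(0)$ are bounded below. By symmetry, so are the $v_i(0)$.

For nonnegative nondecreasing $u,v\in\mathcal H$, Slepian's inequality shows that $\langle v,K_tu\rangle=E[u(X_0)v(X_t)]$ is nonincreasing in $t$. Splitting off the constants $u(0)$ and $v(0)$, and using (3), we get
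$$\langle v,\dot K_tu\rangle\leq-\frac{u(0)v(0)}{2\pi\sqrt{e^{2t}-1}}.$$
Thus $-C'/s_i\leq\partial F/\partial s_i\leq-c'/\sqrt{s_i}$ in the interior of $\mathcal D$. Consequently there is $\epsilon\in\,]0,s[$ such that, on $\mathcal D$,
$$\sum_{i=1}^k(s_i-s)\frac{\partial F}{\partial s_i}>0\qquad\text{if }0<\min_is_i\leq\epsilon.\eqno(9)$$

\smallskip\noindent{\it Step 2: the critical points.} Write $s_i=t_i-t_{i-1}$, where now $t_1,\ldots,t_k$ are free variables and $t_{i+k}=t_i+ks$. The generator of $X$ is $f\mapsto(\phi f')'/\phi$. For $a<t<b$, $f_1=K_{t-a}u$ and $f_2=K_{b-t}v$, integration by parts gives
$$\frac{d}{dt}\langle f_1,f_2\rangle=\phi(0)\big(f_1(0)f_2'(0)-f_1'(0)f_2(0)\big).\eqno(10)$$
This is immediate for $u,v$ of compact support, and extends to $\mathcal H$ by density. Put $\alpha_i=u_i'(0)/u_i(0)$ and $\beta_i=v_i'(0)/v_i(0)$. By (10),
$$\frac{\partial F}{\partial t_i}=\frac{\phi(0)u_i(0)v_i(0)}{\langle u_i,v_i\rangle}\,(\beta_i-\alpha_i).\eqno(11)$$

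Consider an interior critical point, so that $\alpha_i=\beta_i$ for every $i$. For $j<i$, let $G(x,y)$ be the kernel of $K_{s_i}\cdots K_{s_{j+1}}$, with $x$ the variable of integration. We have $(\log M_t)_{xy}>0$, and total positivity of order two is preserved by composition (Karlin, 1968). Hence $(\log G)_{xy}\geq0$, with strict inequality if $j=i-1$.

Since $u_i$ is proportional to $\int_0^\infty G(x,\cdot)u_j(x)\phi(x)dx$, the number $\alpha_i$ is an average of $(\log G)_y(x,0)$ over $x\geq0$. Therefore $\alpha_i\geq(\log G)_y(0,0)$. In the same way, $\alpha_j=\beta_j\geq(\log G)_x(0,0)$. Define
$$\ell(f)=f'(0)-\alpha_if(0),\qquad f_{ji}(y)=G_x(0,y)-\alpha_jG(0,y).$$
With $G$ and its derivatives evaluated at $(0,0)$,
$$\ell(f_{ji})=G\Big[(\log G)_{xy}+\Big(\alpha_j-\frac{G_x}G\Big)\Big(\alpha_i-\frac{G_y}G\Big)\Big]\geq0,\eqno(12)$$
and the inequality is strict if $j=i-1$.

Now fix $i-k<j<i$, and let a dot denote $\partial/\partial t_j$. Differentiate $\mathcal A_iu_i=ru_i$, use $\dot r=0$ and iterate. For each $J\geq1$ this gives
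$$\dot u_i=\sum_{l=0}^{J-1}r^{-l-1}\mathcal A_i^l\dot{\mathcal A}_iu_i+r^{-J}\mathcal A_i^J\dot u_i.$$
By (10) and periodicity, the $l$-th summand is a positive multiple of $f_{j-lk,i}$. As $J\to\infty$, the last term tends in $\mathcal H$ to a multiple of $u_i$. Its image under $\ell$ tends to $0$, because $\ell\circ\mathcal A_i$ is continuous on $\mathcal H$ and $\ell(u_i)=0$. By (12),
$$u_i(0)\,\partial\alpha_i/\partial t_j=\ell(\dot u_i)\geq0,$$
strictly if $j=i-1$. Time reversal gives $\partial\beta_i/\partial t_j\leq0$.

By (11), the off-diagonal entries $F_{ij}$ of the Hessian in $t_1,\ldots,t_k$ are thus nonpositive, and negative for neighbouring indices. Its rows sum to $0$, by translation invariance. So its quadratic form is $\sum_{i<j}|F_{ij}|(z_i-z_j)^2$, which vanishes only on translations. Hence every interior critical point of $F$ on $\mathcal D$ is a nondegenerate local minimum.

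\smallskip\noindent{\it Step 3: uniqueness.} Let $\mathcal D_\epsilon$ be the part of $\mathcal D$ where $\min_is_i>\epsilon$. By (9), the gradient of $F|_{\mathcal D}$ is homotopic to the field $(s_i-s)_i$ without zeros on the boundary of $\mathcal D_\epsilon$. Its Brouwer degree on $\mathcal D_\epsilon$ is therefore $1$. By Step 2 each zero has index $1$, so there is exactly one zero. By (11), it is $(s,\ldots,s)$. Finally, (9) shows that the minimum of $F$ on $\mathcal D$ is attained in $\mathcal D_\epsilon$. This proves (8).

\smallskip\noindent{\it Step 4: conclusion.} Let $\mathcal A=K_{s_k}\cdots K_{s_1}$ correspond to the points $T_0=\{t_0,\ldots,t_k\}$ of the statement. Applying (8) with $J$ further gaps equal to $s$ gives $r(\lambda(s)^{-J}K_s^J\mathcal A)\geq\lambda(s)^k$. As $J\to\infty$, the operator $\lambda(s)^{-J}K_s^J$ converges in norm to the projection on the top eigenvector $\psi$ of $K_s$. Thus $\langle\psi,\mathcal A\psi\rangle\geq\lambda(s)^k$.

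Let $\Gamma_0=\Gamma\cap[0,ks]$, and let $Y_J$ consist of the $J$ nearest points of $s\mathbb Z$ on each side of $\Gamma_0$. Then
$$\frac{g(T_0|Y_J)}{g(\Gamma_0|Y_J)}=\frac{\langle K_s^J1,\mathcal AK_s^J1\rangle}{\langle K_s^J1,K_s^{k+J}1\rangle}\longrightarrow\frac{\langle\psi,\mathcal A\psi\rangle}{\lambda(s)^k}\geq1.$$
By (4) and Lemma 2, replacing $Y_J$ with $\Gamma\setminus\Gamma_0$ multiplies the ratio on the left by at least $\exp(-Ce^{-cR})$ when $J$ is large. The new ratio is $g(T)/g(\Gamma)$.
\end{proof}

The last lemma gives the finer estimate needed for fixed $k$.

\begin{lem}
Fix $k$, and let $A=\{m_1<\cdots<m_k\}$ depend on $n$. Suppose that $m_1\to\infty$, $n-m_k\to\infty$ and $\rho_i:=e^{\tau(m_i)-\tau(m_{i+1})}\to0$ for $1\leq i<k$. Then
$$q(A)=\prod_{i=1}^kq_{m_i}\,\prod_{i=1}^{k-1}\Big(1+\Big(\frac2\pi+o(1)\Big)\rho_i\Big).$$
\end{lem}

\begin{proof}
Put $n_i=n-m_i$, $\sigma_i=\sigma(m_i)$, $V_i=n-N(m_i)$ and $Z_i=(V_i-n_i)/\sigma_i$. The $V_i$ form a Markov chain. Given $V_i=v$, the law of $V_{i+1}$ is $B(v,\theta)$ with $\theta=n_{i+1}/n_i$, and
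$$\theta\sigma_i=\rho_i\sigma_{i+1},\qquad n_i\theta(1-\theta)=(1-\rho_i^2)\sigma_{i+1}^2.\eqno(13)$$
Let $h_i(v)=P(V_j\geq n_j\text{ for each }j>i\,|\,V_i=v)$, a nondecreasing function of $v$. We show by backward induction that $h_i\to2^{i-k}$ uniformly on each window $|v-n_i|\leq a\sigma_i$ with $a$ fixed. This is trivial for $i=k$.

For $i<k$, let $H(y)=h_{i+1}(y)1_{\{y\geq n_{i+1}\}}$. Then $h_i(v)=E[H(B(v,\theta))]$ and
$$h_i(v+1)-h_i(v)=\theta\sum_yP(B(v,\theta)=y)\big(H(y+1)-H(y)\big).\eqno(14)$$
The increments of $H$ are nonnegative, with sum at most $1$. By the induction hypothesis, the one at $y=n_{i+1}-1$ tends to $2^{i+1-k}$, and the others in any window have sum $o(1)$. By (13) and the local limit theorem,
$$\sigma_{i+1}P(B(v,\theta)=y)=\phi\big((y-n_{i+1})/\sigma_{i+1}\big)+o(1),$$
uniformly in $y$ and for $v$ in a window. Hence, uniformly on windows,
$$h_i(v+1)-h_i(v)=\big(2^{i+1-k}\phi(0)+o(1)\big)\rho_i/\sigma_i.\eqno(15)$$
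Since $h_i(n_i)\to2^{i-k}$ by the central limit theorem, the induction is complete.

For every $v\geq0$, the atoms of $B(v,\theta)$ are at most $C((v+1)\theta(1-\theta))^{-1/2}$. Summing (14) gives $|h_i(V_i)-h_i(n_i)|\leq C\rho_i|Z_i|$ for large $n$. Now $Z_i$ is asymptotically standard normal, with $E[Z_i^2]=1$. So (15) and uniform integrability yield
$$\operatorname{Cov}\big(1_{\{Z_i\geq0\}},h_i(V_i)\big)=\big(2^{i+1-k}\phi(0)^2+o(1)\big)\rho_i.$$
This covariance equals $q(\{m_i,\ldots,m_k\})-q_{m_i}\,q(\{m_{i+1},\ldots,m_k\})$, and the subtracted term tends to $2^{i-1-k}$. The ratio of the two terms is therefore $1+(2/\pi+o(1))\rho_i$. Multiplying over $i$ proves the lemma.
\end{proof}

\section{Proof of the Theorems}

\begin{proof}[Proof of Theorem 1]
Put $b_n=\sqrt{\pi/(18n)}$. In our notation, the expansion in Janson (2021, Remark 1.4) reads
$$2q_m=1+\frac2\pi\,b_n\big(2e^{-\tau(m)}+e^{\tau(m)}\big)+O(\sigma(m)^{-2})\qquad\text{if }\sigma(m)\geq\log n.\eqno(16)$$
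The middle term is of exact order $1/\sigma(m)$. Given $A=\{m_1<\cdots<m_k\}$, define $\rho_1,\ldots,\rho_{k-1}$ as in Lemma 6, and let $\rho_0=2b_ne^{-\tau(m_1)}$ and $\rho_k=b_ne^{\tau(m_k)}$. Then
$$\rho_0\cdots\rho_k=2b_n^2=\varepsilon_n^{k+1},\qquad\frac{m_i}{n-m_i}=2\,\frac{\rho_i\cdots\rho_k}{\rho_0\cdots\rho_{i-1}}.\eqno(17)$$
The middle term of (16) at $m=m_i$ is $\frac2\pi(\rho_0\cdots\rho_{i-1}+\rho_i\cdots\rho_k)$. Hence, if $\min_i\sigma(m_i)\geq\log n$ and $\max_i\rho_i\to0$, Lemma 6 gives
$$2^kq(A)=1+\Big(\frac2\pi+o(1)\Big)(\rho_0+\cdots+\rho_k).\eqno(18)$$

First choose $m_i$ by rounding the real number whose odds are $2\varepsilon_n^{k+1-2i}$. Then $m_1$ and $n-m_k$ are of order $n^{2/(k+1)}$, and $\rho_i\sim\varepsilon_n$ for every $i$. So (18) gives the required upper bound on $Q_{n,k}$.

Now let $A$ be optimal. By that upper bound, (4) and $q_m>1/2$, we have
$$2q_{m_i}\leq1+O(\varepsilon_n),\qquad4q(\{m_i,m_{i+1}\})\leq1+O(\varepsilon_n).\eqno(19)$$
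Let $m_*=\lceil2\log^2n\rceil$, and apply (16) at $m_*$ and $n-m_*$. The monotonicity in the Chv\'atal-Janson theorem shows that, for large $n$, $2q_m\geq1+c/\log n$ whenever $\min(m,n-m)\leq m_*$. By (19), $A$ eventually contains no such $m$. Thus $\min_i\sigma(m_i)\geq\log n$ and $\rho_0,\rho_k\to0$.

If some other $\rho_i$ stayed away from $0$ along a subsequence, Lemma 1 and (3) would give $4q(\{m_i,m_{i+1}\})=1+\frac2\pi\arcsin\rho_i+o(1)$ there, contradicting (19). Therefore (18) applies to $A$.

By (17), the numbers $\rho_i/\varepsilon_n$ have product $1$, so their sum is at least $k+1$. This gives the matching lower bound. It also shows that their sum tends to $k+1$, which forces each of them to tend to $1$. The location of the $m_i$ follows from (17).
\end{proof}

\begin{proof}[Proof of Theorem 2]
For $k=1$, both $Q_{n,k}$ and $\Lambda_{n,k}$ lie in $[1/2,1]$, so let $k\geq2$. Let $\Gamma^*$ consist of $k$ equally spaced points of $I$, including both endpoints. Then
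$$Q_{n,k}\leq q(A^*)=p(\Gamma^*),\qquad\Lambda_{n,k}=\Omega(\log n,k)/n.$$

We begin with $i)$. By Lemmas 3 and 4,
$$p(\Gamma^*)\leq Cg(\Gamma^*)\leq Ce^{-L}\Omega(L,k-1)\leq C\Lambda_{n,k}.$$
Conversely, let $T\subset I$ with $|T|\leq k$. Together with the endpoints of $I$, it determines $k+1$ gaps, some possibly null. By Lemma 3, Lemma 5 with $R=0$, and Lemma 4,
$$p(T)\geq c\,g(T\cup\{\pm L/2\})\geq ce^{-L}\Omega(L,k+1)\geq c\,\Lambda_{n,k}.$$

For $ii)$, fix $R>0$ and let $n\to\infty$. Put $J=[-L/2+R,L/2-R]$, and let $Y$ be the closure of $I\setminus J$. For $T\subset I$ we have
$$\frac{p(T\cup Y)}{p(I)}=\frac{p(T\cap J|Y)}{p(J|Y)},$$
and the same identity holds for $g$. Moreover, $p(I)/g(I)\to\pi e$ by (1) and (3). Lemma 3 thus gives, uniformly in $T$,
$$\Big|\log\frac{p(T\cup Y)}{\pi e\,g(T\cup Y)}\Big|\leq Ce^{-cR}+o(1).\eqno(20)$$

By (2), the checkpoints $m$ arising from $Y$ have $\min(m,n-m)$ bounded in terms of $R$. For those with $m\leq n-2$, the difference $\tau(m+1)-\tau(m)$ is therefore bounded away from $0$. The step of $\Gamma^*$ tends to $0$ and $n-1\in A^*$, so all these checkpoints eventually belong to $A^*$. Hence $p(\Gamma^*)=p(\Gamma^*\cup Y)$. By Lemma 4,
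$$g(\Gamma^*\cup Y)\leq g(\Gamma^*)\sim e^{-L}\Omega(L,k-1)/\pi\sim\Lambda_{n,k}/\pi.$$
With (20), this gives
$$\limsup_n\frac{q(A^*)}{e\,\Lambda_{n,k}}\leq\exp(Ce^{-cR}).\eqno(21)$$

For the lower bound, let $s=(L-2R)/(k+1)$. Let $\Gamma$ be the part in $I$ of the grid of step $s$ through the endpoints of $J$, and put $Y'=\Gamma\cap Y$. If $|T|\leq k$, then (4) and Lemma 5 give
$$g(T\cup Y)\geq g(Y|Y')\,g\big((T\cap J)\cup Y'\big)\geq g(Y|Y')\exp(-Ce^{-cR})\,g(\Gamma).$$
Here $g(Y|Y')\to1$. Indeed, $g(Y)\geq g([0,R])^2$, while the continuity of the paths of $X$ implies
$$g(Y')-g(Y)\leq2\big(g(s\mathbb Z\cap[0,R])-g([0,R])\big)\longrightarrow0.$$
The grid $\Gamma$ has $k+1+2\lfloor R/s\rfloor$ gaps, so Lemma 4 yields
$$\pi g(\Gamma)\sim e^{-2R}\lambda(s)^{k+1}=e^{-L}\Omega(L-2R,k+1)\sim\Lambda_{n,k}.$$
Since $p(T)\geq p(T\cup Y)$, it follows from (20) that
$$\liminf_n\frac{Q_{n,k}}{e\,\Lambda_{n,k}}\geq\exp(-Ce^{-cR}).\eqno(22)$$
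Letting $R\to\infty$ in (21) and (22) proves $ii)$, both for $Q_{n,k}$ and for $q(A^*)$.

Finally, part $b)$ of Lemma 4 gives
$$\log\Lambda_{n,k}=-\log n+\kappa\sqrt{\frac{\log^3n}{k}}+O\Big(\frac{\log^2n}{k}\Big),$$
so $iii)$ follows from $ii)$.
\end{proof}

\begin{thebibliography}{00}

\bibitem{BPR} Barabesi L., Pratelli L. and Rigo P., (2023) On the Chv\'atal-Janson conjecture, {\em Statist. Probab. Lett.}, 194, 109744.

\bibitem{BCSW} Barrow D.L., Chui C.K., Smith P.W. and Ward J.D., (1978) Unicity of best mean approximation by second order splines with variable knots, {\em Math. Comp.}, 32, 1131-1143.

\bibitem{BD} Bertoin J. and Doney R.A., (1994) On conditioning a random walk to stay nonnegative, {\em Ann. Probab.}, 22, 2152-2167.

\bibitem{CP} Chang J.T. and Peres Y., (1997) Ladder heights, Gaussian random walks and the Riemann zeta function, {\em Ann. Probab.}, 25, 787-802.

\bibitem{CH} Chernoff H., (1965) Sequential tests for the mean of a normal distribution IV (discrete case), {\em Ann. Math. Statist.}, 36, 55-68.

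\bibitem{DH} Diaconis P. and Hicks A., (2017) Probabilizing parking functions, {\em Adv. Appl. Math.}, 89, 125-155.

\bibitem{EBM} Ehrhardt G.C.M.A., Bray A.J. and Majumdar S.N., (2002) Persistence of a continuous stochastic process with discrete-time sampling: non-Markov processes, {\em Phys. Rev. E}, 65, 041102.

\bibitem{FKG} Fortuin C.M., Kasteleyn P.W. and Ginibre J., (1971) Correlation inequalities on some partially ordered sets, {\em Comm. Math. Phys.}, 22, 89-103.

\bibitem{GHW} Guo Z.-Y., Hu Z.-C. and Wang R.-Y., (2025) A note on the binomial distribution motivated by Chv\'atal's theorem and Tomasewski's theorem, arXiv:2503.15899.

\bibitem{SJ} Janson S., (2021) On the probability that a binomial variable is at most its expectation, {\em Statist. Probab. Lett.}, 171, 109020.

\bibitem{KA} Karlin S., (1968) Total Positivity, Vol. I, Stanford University Press, Stanford.

\bibitem{KM} Karlin S. and McGregor J., (1959) Coincidence probabilities, {\em Pacific J. Math.}, 9, 1141-1164.

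\bibitem{KW} Konheim A.G. and Weiss B., (1966) An occupancy discipline and applications, {\em SIAM J. Appl. Math.}, 14, 1266-1274.

\bibitem{LE} Lebowitz J.L., (1974) GHS and other inequalities, {\em Comm. Math. Phys.}, 35, 87-92.

\bibitem{LXH} Li F.-B., Xu K. and Hu Z.-C., (2023) A study on the Poisson, geometric and Pascal distributions motivated by Chv\'atal's conjecture, {\em Statist. Probab. Lett.}, 200, 109871.

\bibitem{MBE} Majumdar S.N., Bray A.J. and Ehrhardt G.C.M.A., (2001) Persistence of a continuous stochastic process with discrete-time sampling, {\em Phys. Rev. E}, 64, 015101(R).

\bibitem{MZ} Mason D.M. and van Zwet W.R., (1987) A refinement of the KMT inequality for the uniform empirical process, {\em Ann. Probab.}, 15, 871-884.

\bibitem{SC} Schaefer H.H., (1974) Banach Lattices and Positive Operators, Springer, Berlin.

\bibitem{SI} Siegmund D., (1979) Corrected diffusion approximations in certain random walk problems, {\em Adv. Appl. Probab.}, 11, 701-719.

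\bibitem{SL} Slepian D., (1962) The one-sided barrier problem for Gaussian noise, {\em Bell System Tech. J.}, 41, 463-501.

\bibitem{ST} Stone C., (1965) On moment generating functions and renewal theory, {\em Ann. Math. Statist.}, 36, 1298-1301.

\bibitem{SU} Sun P., (2021) Strictly unimodality of the probability that the binomial distribution is more than its expectation, {\em Discrete Appl. Math.}, 301, 1-5.

\bibitem{WI} Wiklund T., (2023) Another look at binomial and related distributions exceeding values close to their centre, arXiv:2308.05435.

\end{thebibliography}
\end{document}
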